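\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{On the convexity for the range set of two cubic or quartic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quadratic functions $f$ and $g$, Nguyen, Chu and Sheu used separation of level sets to decide in polynomial time whether $\RR(f,g)=\{(f(x),g(x))\mid x\in\R^n\}$ is convex. We determine the complexity of this question for every larger degree bound, with rational coefficients and with $n$ part of the input. In degree at most three it is $\ER$-complete, and it is already hard for one quadratic form and one cubic form. In degree at most $d$, for each $d\ge4$, it is $\AER$-complete, and it is already hard for one linear function and one quartic. The separation criterion itself remains valid when $g$ is cubic and $f$ is quadratic with an indefinite Hessian, but it cannot be tested in polynomial time unless $\mathrm P=\ER$.
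\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ and $g$ be real polynomials in $n$ variables, with joint range
$$\RR(f,g)=\{(f(x),g(x))\mid x\in\R^n\}\subset\R^2 .$$
For a fixed integer $d$ we study the problem
$$(\mathrm P_d):\ \text{given $n$ and rational $f,g$ of degree at most $d$, decide whether $\RR(f,g)$ is convex.}$$

The subject begins with Dines \cite[1941]{Dines}, who proved convexity for any two quadratic forms. Polyak \cite[1998]{Polyak} gave a sufficient condition that allows linear terms, and Flores-Baz\'an and Opazo \cite[2016]{FO} found a necessary and sufficient one. Nguyen, Chu and Sheu \cite[2025]{NCS} showed that the range of two quadratic functions is non-convex exactly when a level set of one separates a level set of the other. From this they obtained a polynomial-time algorithm for $(\mathrm P_2)$. The possible shapes of the range were recently used in non-convex quadratic programming by Xu and Pokutta \cite[2026]{XP}.

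One may try to extend these results by taking more functions or by raising the degree. For an unbounded number of quadratic functions the problem is NP-hard, by Ramana and Goldman \cite[1995]{RG}. We keep two functions and raise the degree. New shapes appear as soon as one function is cubic.

\begin{example}\label{ex:puncture}
Let $f=uv$ and $g=u+w(uv-1)$. On $\{f=\alpha\}$ with $\alpha\ne1$, the variable $w$ lets $g$ take every value. On $\{f=1\}$ we have $g=u\neq0$. Thus $\RR(f,g)=\R^2\setminus\{(1,0)\}$, and only one pair of level sets witnesses the non-convexity.
\end{example}

The classes $\ER$ and $\AER$ consist of the problems that reduce in polynomial time to deciding sentences over the reals with prefix $\exists x$ and $\forall y\,\exists x$, respectively, where $x$ and $y$ are vectors. Their complements form $\forall\R$ and $\exists\forall\R$. One has $\mathrm{NP}\subset\ER\subset\AER$ and $\Pi_2^p\subset\AER$; see Schaefer and \v Stefankovi\v c \cite[2024]{SS}.

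The closest hardness results that we know concern a single polynomial. Nesterov \cite[2003]{Nes} proved that maximizing a cubic form on a sphere is NP-hard. Ahmadi et al.\ \cite[2013]{AOPT} proved that convexity of a quartic \emph{function} is NP-hard. Bl\"aser, Dutta and Jindal \cite[2025]{BDJ} showed that this problem and non-negativity of biquadratic forms are $\forall\R$-complete. Their result already makes $(\mathrm P_4)$ $\ER$-hard, since for a quartic form $P$ the range of $(t,P(x)-t^2)$ is convex exactly when $P$ takes a negative value. We lower the degree in this bound to three, where we prove it tight, and we raise the bound in degree four to $\AER$. Known $\AER$-complete problems include surjectivity of piecewise rational maps \cite[2009]{BC} and the Hausdorff distance of semialgebraic sets \cite{JKM,SS}. These concern sets of unbounded dimension, whereas $\RR(f,g)$ lies in the plane. Table \ref{tab} gives a summary.

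\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline
1941 (Dines \cite{Dines}) & two quadratic forms & always convex\\
1995 (Ramana \& Goldman \cite{RG}) & many quadratic functions & NP-hard\\
2016 (Flores-Baz\'an \& Opazo \cite{FO}) & two quadratic functions & characterization\\
2025 (Nguyen, Chu \& Sheu \cite{NCS}) & $(\mathrm P_2)$ & polynomial time\\ \hline
Theorems \ref{thm:hard3} and \ref{thm:cubic} & $(\mathrm P_3)$ & $\ER$-complete\\
Theorem \ref{thm:quartic} & $(\mathrm P_d)$, $d\ge4$ & $\AER$-complete\\ \hline
\end{tabular}
\caption{Results on the convexity of the joint range}
\label{tab}
\end{table}

The argument is arranged as follows.
\begin{itemize}
\item Section \ref{sec:sep} studies a quadratic and a cubic function. It shows that convexity can be witnessed, to any prescribed accuracy, on a number of lines that does not depend on $n$.
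\item Section \ref{sec:hard3} proves $\ER$-hardness for a quadratic form and a cubic form.
\item Section \ref{sec:alg} places $(\mathrm P_3)$ in $\ER$. It also solves $(\mathrm P_3)$ in polynomial time unless the span of $f$ and $g$ contains polynomials of degrees exactly two and exactly three.
\item Section \ref{sec:hard4} proves $\AER$-hardness for a linear function and a quartic.
\item Section \ref{sec:impl} draws the consequences for the separation criterion.
\end{itemize}

We write $F=(f,g)$, $\{f=\alpha\}=\{x\mid f(x)=\alpha\}$ and $a_+=\max\{a,0\}$. The homogeneous cubic part of $g$ is $g_3$. Segments are closed and may be single points. Coefficients are given in binary, and reductions are polynomial-time many-one reductions. Standard facts on semialgebraic sets can be found in \cite{BPR}.

\section{Separation of Quadratic Level Sets by Cubic Level Sets}\label{sec:sep}

We use the notion of separation in the form given by \cite[Proposition 3]{NCS}.

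\begin{definition}
The set $\{g=\beta\}$ \emph{separates} $\{f=\alpha\}$ if $g-\beta$ has no zero on $\{f=\alpha\}$ but takes both signs there.
\end{definition}

In that case $(\alpha,\beta)$ lies between two points of $\RR(f,g)$ without belonging to it, so the range is non-convex. In this section $\deg f=2$, $\deg g=3$, and $J$ is the interior of the interval $f(\R^n)$.

\begin{lemma}\label{lem:US}
$\RR(f,g)$ is convex if and only if it contains $J\times\R$. This happens if and only if both of the following hold:
\begin{itemize}
\item[\rm(U)] for every $\alpha\in J$, $g$ is unbounded above and below on $\{f=\alpha\}$;
\item[\rm(S)] no level set of $g$ separates a level set of $f$.
\end{itemize}
\end{lemma}
\begin{proof}
If the range is convex and misses $(\alpha,\beta)$, then $\lambda(f-\alpha)+\mu(g-\beta)\ge0$ on $\R^n$ for some $(\lambda,\mu)\ne0$. A cubic is unbounded below, so $\mu=0$ and $\alpha\notin J$.

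If $f$ has an extreme value, the corresponding level set is an affine subspace. It is not separated, and $g$ maps it onto an interval. Hence a range containing $J\times\R$ is either $\R^2$ or an open half-plane together with an interval of its boundary. Both are convex. The second equivalence follows from the definition.
\end{proof}

The next lemma gives a witness for (U).

\begin{lemma}\label{lem:five}
Let $r\in\R$ and $[a,b]\subset J\cap f(\{g>r\})$. Then $[a,b]$ is covered by the $f$-images of five segments contained in $\{g>r\}$.
\end{lemma}
\begin{proof}
Call an interval \emph{simple} if it is covered by the $f$-image of one such segment. Every $\alpha\in[a,b]$ has a simple neighbourhood. Indeed, take a ball in $\{g>r\}$ centred on $\{f=\alpha\}$. Local extrema of $f$ are global and $\alpha\in J$, so $f-\alpha$ takes both signs in this ball.

Let $a'$ be the supremum of those $\alpha\in[a,b]$ for which $[a,\alpha]$ is simple. Let $b'$ be the infimum of those for which $[\alpha,b]$ is simple. For some $\eta>0$, four segments cover $[a,a'+\eta]\cup[b'-\eta,b]$. We may assume $a'+\eta<b'-\eta$. Choose $p,q\in\{g>r\}$ with $f(p)=a'+\eta$ and $f(q)=b'-\eta$.

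The points $p,q$ cut their line into a segment and two rays. One of these three pieces lies in $\{g>r\}$. Otherwise $g-r$ would have signs $\le0,>0,\le0,>0,\le0$ at five successive points, which is impossible in degree at most three. On each ray, $f$ tends to $-\infty$ or to $+\infty$. If that ray were in $\{g>r\}$, then $[a,a'+\eta]$ or $[b'-\eta,b]$ would be simple, contrary to the choice of $a'$ and $b'$. So $[p,q]$ serves as the fifth segment.
\end{proof}

We turn to (S). Completing squares writes $f$ as $c+\sum\lambda_ix_i^2$ plus a linear form in the remaining variables. If this linear form is non-zero, all level sets are graphs and hence connected. If it is zero, $\{f=\alpha\}$ is disconnected exactly when $\alpha\ne c$ and precisely one $\lambda_i$ has the sign of $\alpha-c$.

We may replace $f$ by a non-zero multiple of $f-c$, and $g$ by $\pm g$. Thus (S) is a conjunction of at most four statements of the form $\Gamma=\emptyset$, where
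\begin{gather*}
f(s,x)=s^2-Q(x),\quad Q\text{ a positive semidefinite form},\quad H_\alpha^\pm=\{f=\alpha,\ \pm s>0\},\\
\Gamma=\{(\alpha,\beta)\mid \alpha>0,\ g<\beta\text{ on }H_\alpha^-,\ g>\beta\text{ on }H_\alpha^+\}.
\end{gather*}
For rational input this reduction is rational and takes polynomial time.

A \emph{transversal} is an affinely parametrized line $L(\tau)$ along which $s$ increases and $f(L(\tau))=\tau^2-k$ for some $k\ge0$. For every $\alpha>0$ it meets $H_\alpha^\pm$ at $\tau=\pm\sqrt{\alpha+k}$. Any point of $H_\alpha^-$ and any point of $H_\alpha^+$ lie on a common transversal, because $f\le0$ where the segment between them crosses $\{s=0\}$. Since $g$ is cubic,
$$g(L(\tau))=E_L(\tau^2-k)+\tau\,O_L(\tau^2-k)$$
with \emph{affine} functions $E_L$ and $O_L$. Put $\omega_L(\alpha)=\sqrt{\alpha+k}\;O_L(\alpha)$. Then
\begin{equation}\label{eq:Gamma}
\Gamma=\bigcap_L\Gamma_L,\qquad \Gamma_L=\{(\alpha,\beta)\mid\alpha>0,\ |\beta-E_L(\alpha)|<\omega_L(\alpha)\}.
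\end{equation}

\begin{lemma}\label{lem:three}
Suppose $\Gamma=\emptyset$, and let $I\subset(0,\infty)$ be a compact interval. There is a segment $\sigma$ such that, for every $\varepsilon>0$, some transversals $L_1,L_2,L_3$ satisfy
\begin{equation}\label{eq:three}
\Gamma_{L_1}\cap\Gamma_{L_2}\cap\Gamma_{L_3}\cap(I\times\R)\subset\{K\in\R^2\mid\dist(K,F(\sigma))\le\varepsilon\}.
\end{equation}
\end{lemma}
\begin{proof}
Each set $Z_L=\{\alpha\in I\mid O_L(\alpha)\ge0\}$ is a compact interval, possibly empty, and $\Gamma_L$ has no point over $I\setminus Z_L$. Let $Z=\bigcap_LZ_L$. If $Z=\emptyset$, then two of the $Z_L$ have empty intersection by Helly's theorem, and we are done. So let $Z=[z_1,z_2]$, with midpoint $z_0$.

For $\alpha\in Z$ we have $\sup_{H_\alpha^-}g\le\inf_{H_\alpha^+}g$. Since $\Gamma=\emptyset$, these two numbers are equal, and their common value $b(\alpha)$ is attained on at least one sheet. In particular $\inf_L\omega_L(z_0)=0$. On $Z$ we have $0\le O_L\le2O_L(z_0)$ and $\alpha\le 2z_0$, so
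\begin{equation}\label{eq:harnack}
|b-E_L|\le\omega_L\le2\sqrt2\,\omega_L(z_0)\quad\text{on }Z.
\end{equation}
Thus $b$ is a uniform limit of affine functions, and is itself affine.

Next we find a segment $\sigma$ such that $F(\sigma)$ contains the graph of $b$ over $Z$. If $z_1=z_2$, a single point does this. Otherwise consider the cubic $\tilde g=g-b(f)$. On the open set $\{z_1<f<z_2\}$ it is non-negative where $s>0$ and non-positive where $s<0$. For each $\alpha\in(z_1,z_2)$ it has a zero $p_\alpha$ with $f(p_\alpha)=\alpha$, and this zero is therefore a local extremum.

Fix one of these points, $p$, and write $\tilde g(p+y)=q_2(y)+q_3(y)$ with $q_i$ a form of degree $i$. The form $q_2$ is semidefinite. If $q_2(y)=0$, then $\tau^3q_3(y)$ has a local extremum at $\tau=0$, so $q_3(y)=0$. (This is the third-order optimality condition for cubics; compare Ahmadi and Zhang \cite[2022]{AZ}.) Hence $\tilde g$ vanishes on the affine subspace $M=p+\{q_2=0\}$.

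On the line through $p$ and any other $p_\alpha$, the cubic $\tilde g$ has two double zeros, so it vanishes identically. Therefore $p_\alpha\in M$. The range of a quadratic function on an affine subspace is closed, so $f(M)$ contains $z_1$ and $z_2$. Let $\sigma\subset M$ join two points where $f$ has these values.

Finally, use \eqref{eq:harnack} to choose $L_3$ such that $E_{L_3}\pm\omega_{L_3}$ are within $\varepsilon/2$ of $b$ on $Z$. By continuity there is $\eta>0$ such that the part of $\Gamma_{L_3}$ over $[z_1-\eta,z_2+\eta]$ is within $\varepsilon$ of $F(\sigma)$. Choose $L_1,L_2$ with $\min Z_{L_1}\ge z_1-\eta$ and $\max Z_{L_2}\le z_2+\eta$.
\end{proof}

\begin{example}
The case $z_1<z_2$ does occur. For $f=uv$ and $g=u(u+1)^2$, the two sheets of each positive level set of $f$ have images $(-\infty,0]$ and $(0,\infty)$ under $g$. The range is $\R^2$, although these images never overlap.
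\end{example}

\section{Hardness for a Quadratic Form and a Cubic Form}\label{sec:hard3}

Deciding whether a rational quartic form takes a negative value is $\ER$-hard, even for biquadratic forms \cite[Theorem 2.3]{BDJ}. We pass from a quartic to a cubic by the device of Nesterov \cite[2003]{Nes}, and then place the cubic on a two-sheeted hyperboloid.

\begin{theorem}\label{thm:hard3}
Given a quadratic form $f$ of signature $(1,n-1)$ and a cubic form $g$, it is $\ER$-hard to decide whether $\RR(f,g)$ is convex. This holds under the promise that either $\RR(f,g)=\R^2$ or $\{g=0\}$ separates $\{f=1\}$.
\end{theorem}
\begin{proof}
Let $P$ be a rational quartic form on $\R^l$. Write $P(x)=z^TCz$, where $z=x\otimes x$ and $C$ is rational and symmetric. With $\theta=1/(1+\sum|C_{ij}|)$, the matrix $M=I-\theta C$ is positive definite and $z^TMz=\|x\|^4-\theta P(x)$. For $(s,x,w)\in\R\times\R^l\times\R^{l^2}$ put
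$$f=3s^2-\|x\|^2-w^TM^{-1}w,\qquad g=2s^3-w^T(x\otimes x).$$
Let $\kappa=\max_{\|x\|=1}\sqrt{1-\theta P(x)}$, so that $\kappa>1$ exactly when $P$ takes a negative value. For $\rho,\tau\ge0$, the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\begin{equation}\label{eq:amgm}
\max\{w^Tz\mid \|x\|=\rho,\ w^TM^{-1}w=\tau^2\}=\kappa\rho^2\tau\le2\kappa\Big(\frac{\rho^2+\tau^2}{3}\Big)^{3/2},
\end{equation}
with equality when $\rho^2=2\tau^2$.

If $\kappa\le1$, then \eqref{eq:amgm} shows that $g$ has the sign of $s$ on $\{f>0\}$. Hence $\{g=0\}$ separates $\{f=1\}$.

If $\kappa>1$, there are vectors $d_\pm$ with $s=1$, $f(d_\pm)=0$ and $\pm g(d_\pm)>0$. For $d_+$ take $w=0$, and for $d_-$ use equality in \eqref{eq:amgm}. On the line $\R d_+\subset\{f=0\}$, the form $g$ takes every value. Now let $\alpha\ne0$. Let $d$ tend to $d_\pm$ with $f(d)$ of the sign of $\alpha$, and multiply $d$ by $\sqrt{\alpha/f(d)}$. This shows that $g$ is unbounded above and below on $\{f=\alpha,\ s>0\}$. That set is connected, being a graph over the whole $(x,w)$-space or over the exterior of an ellipsoid in dimension at least two. Thus $\RR(f,g)=\R^2$.
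\end{proof}

\section{Checking Convexity of $\RR(f,g)$ in Degree Three}\label{sec:alg}

Say that a formula $\Phi(r_1,\dots,r_k)$ holds \emph{eventually} if
$$\exists a_1\,\forall r_1>a_1\ \cdots\ \exists a_k\,\forall r_k>a_k:\ \Phi(r_1,\dots,r_k).$$
We use the same word for small parameters $\varepsilon_j=1/r_j$. Replacing such parameters by repeated squares is a standard technique; see \cite{BC,JKM,SS}. We need the following form.

\begin{lemma}\label{lem:scales}
Let $\Phi$ be a prenex formula over the reals with integer coefficients and at most three quantifier blocks. One can compute in polynomial time an integer $N\geq1$, polynomially bounded in the length of $\Phi$, such that $\Phi$ holds eventually if and only if it holds at $r_j=2^{2^{jN}}$, $1\le j\le k$. In particular, deciding whether an existential formula holds eventually is in $\ER$.
\end{lemma}
\begin{proof}
Let $\Phi$ have length $\ell$. By effective quantifier elimination \cite[Theorem 14.16]{BPR}, it is equivalent to a quantifier-free formula whose integer polynomials have degree at most $D$ and sum of absolute coefficients at most $2^D$, where $D=2^{\ell^{O(1)}}$.

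Order monomials lexicographically, with $r_k$ most significant. The eventual sign of a polynomial is the sign of its leading coefficient. Take $2^N>2D$ and put $r_0=2$. At the stated point, the leading monomial exceeds any other by a factor of at least $r_j/r_{j-1}^D\ge2^{2^N-D}>2^D$, where $j$ is the last index at which they differ. So each polynomial has its eventual sign there. The point is defined by $kN$ squarings.
\end{proof}

The next lemma rests on the quadratic theory. We use the fact that two quadratic functions with a non-convex joint range have linearly dependent Hessians \cite{FO}, \cite[Theorem 4.2]{NCS}. Related criteria for the unsolvability of two quadratic equations are given by Wang, Sheu and Nguyen \cite[2026]{WSN}.

\begin{lemma}\label{lem:tame}
Let $f(t,x)$ and $g(t,x)$ have degree at most three, and degree at most two in $x$, where $t$ has at most two coordinates. Then convexity of $\RR(f,g)$ can be decided in polynomial time.
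\end{lemma}
\begin{proof}
We claim that polynomials $p,q$ of degree at most two in $x$ have no common zero if and only if the following holds. There are $\delta>0$, linear combinations $p',q'$ of $p,q$, and a polynomial $\pi$, such that either $\pi=p'\ge0$, or $p'$ is affine and $\pi=p'^2$, and
\begin{equation}\label{eq:finsler}
\forall\nu>0\ \exists\lambda:\quad q'-\delta+\nu(1+\|x\|^2)+\lambda\pi\ge0\ \text{ for all }x.
\end{equation}

[Sufficiency]: At a common zero, \eqref{eq:finsler} fails for small $\nu$.

[Necessity]: If $\RR(p,q)$ is convex, then some non-trivial combination $p'$ is non-negative, because the range misses the origin. If it is non-convex, some non-trivial combination $p'$ is affine. In both cases $M=\{p'=0\}$ is empty or an affine subspace. If $M\ne\emptyset$, a complementary combination $q'$ has no zero on $M$, and we choose its sign so that it is positive there. If $M=\emptyset$, we use the pair $(0,\pm p')$ as $(p',q')$, and $M$ becomes the whole space.

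A quadratic function that is bounded below attains its infimum, so $q'\ge\delta>0$ on $M$ for some $\delta$. The homogenization of $\pi$ is positive semidefinite, and its kernel is spanned by $M\times\{1\}$. On this kernel the homogenization of $q'-\delta+\nu(1+\|x\|^2)$ is positive definite. Finsler's lemma now gives \eqref{eq:finsler}, proving the claim.

Apply the claim to $p=f(t,\cdot)-\alpha$ and $q=g(t,\cdot)-\beta$. Non-negativity in $x$ means that a matrix of order at most $n+1$ is positive semidefinite. This is a sign condition on the coefficients of its characteristic polynomial. These coefficients have degree $O(n)$ in a bounded number of scalar variables, and they can be computed by interpolation. Hence membership in $\RR(f,g)$, and with it convexity, is expressed by a formula of polynomial size in a bounded number of variables. Sentences of this kind are decidable in polynomial time by cylindrical decomposition \cite[Chapter 11]{BPR}.
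\end{proof}

\begin{theorem}\label{thm:cubic}
$(\mathrm P_3)$ is $\ER$-complete. It is solvable in polynomial time on the instances where the span of $f$ and $g$ does not contain both a polynomial of degree exactly two and one of degree exactly three.
\end{theorem}
\begin{proof}
Hardness is Theorem \ref{thm:hard3}. If $f_3=g_3=0$, we use \cite{NCS}. An invertible linear recombination of $f,g$ preserves convexity, so three cases remain.

\medskip\noindent
- \emph{$f_3$ and $g_3$ are linearly independent.} Search by linear algebra for a non-zero pair of forms $u,v$, of least degree $e\in\{1,2\}$, with $uf_3=vg_3$. Such a pair exists exactly when $f_3$ and $g_3$ have a common factor. Then $u,v$ are coprime, so $f_3=vc$ and $g_3=uc$ with $\deg c=3-e$. Lemma \ref{lem:tame} applies with $t=(u,v)$ if $e=1$, and with $t=c$ if $e=2$.

If there is no common factor, the complex projective set $\{f_3=g_3=0\}$ has codimension two, so a generic real projective line misses it. On the corresponding plane in $\R^n$, the map $(f_3,g_3)$ is odd and vanishes only at $0$. Its winding number on circles about $0$ is therefore odd. For any $K\in\R^2$, the map $F-K$ has the same winding number on large circles, so it has a zero. Thus $\RR(f,g)=\R^2$.

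\medskip\noindent
- \emph{$\deg f\le1$ and $\deg g=3$.} If $f$ is constant, the range is a line. Otherwise take $t=f$ as a coordinate. Either Lemma \ref{lem:tame} applies, or $g$ is cubic on every level set of $f$ and the range is $\R^2$.

\medskip\noindent
- \emph{$\deg f=2$ and $\deg g=3$.} We show that (U) and (S) are in $\ER$. Let
$$I_r=\{\alpha\in J\mid|\alpha|\le r,\ \dist(\alpha,\partial J)\ge1/r\}.$$
Let $\Phi(r)$ state that $I_r$ is covered by the $f$-images of five segments in $\{g>r\}$, and also by those of five segments in $\{g<-r\}$. By Lemma \ref{lem:five}, (U) holds exactly when $\Phi$ holds eventually.

For each of the statements $\Gamma=\emptyset$ that make up (S), let $\Psi(r_1,r_2,r_3)$ state that \eqref{eq:three} holds with $I=[1/r_1,r_1]$ and $\varepsilon=1/r_3$, for some three transversals and some segment in the closed ball $B$ of radius $r_2$ about $0$. If $\Gamma=\emptyset$, then $\Psi$ holds eventually, because the segment in Lemma \ref{lem:three} does not depend on $\varepsilon$. If $K\in\Gamma$, then $K$ lies in every $\Gamma_L$ by \eqref{eq:Gamma}, and it has positive distance from the compact set $F(B)$. So $\Psi$ fails eventually.

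Both $\Phi$ and $\Psi$ can be written as existential formulas of polynomial size. We quantify over the segments and lines, and compute the coefficients of the restrictions of $f$ and $g$ to them. What remains is a fixed first-order condition on a bounded number of scalars. By Tarski's theorem it has a fixed quantifier-free equivalent. Lemmas \ref{lem:US} and \ref{lem:scales} finish the proof.
\end{proof}

\section{Hardness for a Linear Function and a Quartic}\label{sec:hard4}

Put $X=[-1,1]^l$ and $Y=[-1,1]^k$. By \cite[Corollary 1.3]{SS}, it is $\AER$-hard to decide sentences $\forall y\in Y\,\exists x\in X\,\varphi$, where $\varphi$ is built from non-strict inequalities by $\wedge$ and $\vee$. We may take the sentence to be
\begin{equation}\label{eq:sentence}
\forall y\in Y\ \exists x\in X:\ P(x,y)=0,\qquad P\ge0,\quad\deg P\le4.
\end{equation}
To see this, replace each atom $q\le0$ by the term $(q+z^2)^2$ with a new variable $z$, replace $\wedge$ by a sum and $\vee$ by a product, and require the result to vanish. Name every subterm by a new variable and add the squares of the resulting equations. The new variables have bounds of polynomial bit length, so they can be rescaled to $[-1,1]$.

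The difficulty is to compress the $k$ universal variables into one real number. We first construct a finite set that contains a counterexample to \eqref{eq:sentence} whenever there is one. This follows the idea of the critical point method \cite{BPR}, but our set must also have a short existential description.

For a polynomial $P(x,y)$, let $V(P)$ be the set of $v$ for which there are $y\in Y$, $x^0,\dots,x^k\in X$ and $\lambda_0,\dots,\lambda_k\ge0$ with $\sum\lambda_i=1$ such that, for all indices,
\begin{equation}\label{eq:crit}
\begin{gathered}
P(x^i,y)=v,\qquad\big(1-(x^i_a)^2\big)\,\partial_{x_a}P(x^i,y)=0,\\
(1-y_j^2)\sum_i\lambda_i\,\partial_{y_j}P(x^i,y)=0.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:values}
For every real polynomial $P$, the set $V(P)$ is finite and contains $\max_{Y}\min_{X}P$.
\end{lemma}
\begin{proof}
The solutions of the system form a semialgebraic set. It has finitely many components, each connected by continuous paths that are $C^1$ except at finitely many times. At an interior time where such a path is $C^1$, a coordinate of $x^i$ or $y$ that equals $\pm1$ has derivative zero. Hence \eqref{eq:crit} gives
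$$\dot v=\sum_i\lambda_i\sum_a\partial_{x_a}P(x^i,y)\,\dot x^i_a+\sum_j\dot y_j\sum_i\lambda_i\,\partial_{y_j}P(x^i,y)=0 .$$
So $v$ is constant on each component.

Let $y$ maximize $\min_XP(\cdot,y)$, and let $X^*$ be the set of minimizers of $P(\cdot,y)$. Every point of $X^*$ satisfies the first line of \eqref{eq:crit} with $v=\max_Y\min_XP$. Consider the vectors $(\partial_{y_j}P(x,y))_{j:|y_j|<1}$ for $x\in X^*$. If $0$ were not in their convex hull, a separating direction would increase $\min_XP(\cdot,y)$, by Danskin's formula for the directional derivative of a minimum. Thus $0$ is in the hull, and Carath\'eodory's theorem supplies the $x^i$ and $\lambda_i$.
\end{proof}

\begin{proposition}\label{prop:finite}
From \eqref{eq:sentence} one can construct in polynomial time two systems $\Sigma_1,\Sigma_2$ of rational equations $q(u)=0$ of degree at most two, each containing an equation $\|u\|^2=\mathrm{const}$, with the following property. The sets $S_i=\{u_1\mid u\text{ solves }\Sigma_i\}\subset\R$ are finite, and \eqref{eq:sentence} is true if and only if $S_2\subset S_1$.
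\end{proposition}
\begin{proof}
Let $\phi(y)=\min_XP(\cdot,y)$, so that \eqref{eq:sentence} says $\phi\equiv0$ on $Y$. For positive parameters $\varepsilon_1,\dots,\varepsilon_k,\eta$ put $P_j=P+\sum_{i\le j}\varepsilon_iy_i$, $c(y)=\sum_j\eta^jy_j$, and
\begin{gather*}
W=\{y\in Y\mid\exists v_0\in V(P_0),\dots,v_k\in V(P_k):\ \varepsilon_jy_j=v_j-v_{j-1}\ \ (1\le j\le k)\},\\
S_2=c(W),\qquad S_1=c(W\cap\{\phi=0\}).
\end{gather*}
These sets are finite by Lemma \ref{lem:values}. If \eqref{eq:sentence} is true, then $S_1=S_2$.

Suppose it is false. Let $v_j^*$ be the maximum of $\phi+\sum_{i\le j}\varepsilon_iy_i$ on $Y$, and let $Y_j$ be the set of maximizers. We measure distances in the maximum norm. Choose $\rho>0$ such that $\phi>0$ at all points of $Y$ within $k\rho$ of $Y_0$. Given the earlier parameters, compactness shows that for all small $\varepsilon_j$ every point of $Y_j$ is within $\rho$ of $Y_{j-1}$. So, starting from $j=k$, we can pick $y^{(j)}\in Y_j$ with consecutive distances at most $\rho$. Evaluating two consecutive objectives at these points gives
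$$y_j^{(j-1)}\ \le\ \hat y_j:=\frac{v_j^*-v_{j-1}^*}{\varepsilon_j}\ \le\ y_j^{(j)}.$$
Thus $\hat y\in Y$ is within $k\rho$ of $y^{(0)}$, and $\phi(\hat y)>0$. Also $\hat y\in W$ by Lemma \ref{lem:values}. For all small $\eta$ the map $c$ is injective on the finite set $W$, so $c(\hat y)\in S_2\setminus S_1$. Hence $S_2\subset S_1$ fails eventually.

Each $S_i$ is a projection of a polynomial-size system of equations and non-strict inequalities of bounded degree. So $S_2\subset S_1$ is a $\forall\exists$ formula in the parameters. Fix the parameters as in Lemma \ref{lem:scales}, and add the equations that define them by repeated squaring from $1/2$. Turn inequalities into equations with squared slack variables, and lower the degree to two by naming products. All variables have bounds of polynomial bit length. One more slack variable therefore allows an equation $\|u\|^2=\mathrm{const}$ to be added without changing $S_i$.
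\end{proof}

The next lemma provides a quartic penalty with a gap. A similar way of forcing strict inequalities appears in \cite[Lemma 2.5]{SS}.

\begin{lemma}\label{lem:gap}
Let $T=\{z\mid\exists\xi\ \psi(z,\xi)\}$, where $\psi$ is built by $\wedge$ and $\vee$ from rational inequalities $q>0$. Assume that each $q$ is affine in $(z,\xi)$ or is a quadratic function of $\xi$ alone. One can construct in polynomial time a sum of squares $G(z,\zeta)$ of quadratic functions such that $G(z,\cdot)$ has a zero for $z\in T$, and $G(z,\cdot)\ge1$ for $z\notin T$.
\end{lemma}
\begin{proof}
A disjunction of two systems $\{q_i>0\}$ and $\{q_j'>0\}$ holds exactly when there are $\theta,\theta',\lambda$ with
$$q_i>\theta\ \ (\forall i),\qquad q'_j>\theta'\ \ (\forall j),\qquad\lambda>0,\qquad\lambda\theta+\theta'>0 .$$
These inequalities have the permitted form. So we may assume that $\psi$ is a conjunction of $q_1>0,\dots,q_m>0$.

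Take new variables $w,\Xi,s_0,\dots,s_m$. Put $\hat q_0=w$, put $\hat q_i=w\,q_i(z,\Xi/w)$ if $q_i$ is affine, and put $\hat q_i=w^2q_i(\Xi/w)$ otherwise. Each $\hat q_i$ is a polynomial of degree at most two. Let
$$G=\sum_{i=0}^m(\hat q_i-1-s_i^2)^2 .$$
If $\psi(z,\xi)$ holds, then $\Xi=w\xi$ with $w$ large makes all $\hat q_i\ge1$, so $G(z,\cdot)$ has a zero. If $G<1$, then all $\hat q_i>0$, so $\psi(z,\Xi/w)$ holds.
\end{proof}

\begin{theorem}\label{thm:quartic}
For every $d\ge4$, $(\mathrm P_d)$ is $\AER$-complete. It is already hard when $f$ is a coordinate function and $g$ is given as a sum of squares of quadratic functions.
\end{theorem}
\begin{proof}
Convexity is the sentence
$$\forall x,x'\ \forall\lambda\in[0,1]\ \exists x'':\ F(x'')=\lambda F(x)+(1-\lambda)F(x'),$$
so the problem is in $\AER$. For hardness, take $\Sigma_i$ and $S_i$ from Proposition \ref{prop:finite}. For $\varepsilon,\delta>0$ and $i=1,2$ define
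\begin{gather*}
U_i=\{u_1\mid|q(u)|<\delta\text{ for all }q\in\Sigma_i\},\qquad
h_i(t)=\big(\varepsilon/i-i\dist(t,U_i)\big)_+,\\
h=\max\{h_1,h_2\},\qquad m(t)=t^2+\tfrac12-h(t)^2,
\end{gather*}
with $h_i=0$ if $U_i$ is empty.

\medskip\noindent
[Convexity of $m$]: Let $\varepsilon<1/2$ be so small that distinct points of $S_1\cup S_2$ are more than $4\varepsilon$ apart. We have $U_i=\{\pi_i<\delta\}$, where
$$\pi_i(t)=\min_{u:\,u_1=t}\ \max_{q\in\Sigma_i}|q(u)|.$$
Because of the sphere equation, this minimum is attained, and $\pi_i$ is continuous and tends to infinity with $|t|$. It is semialgebraic and has the finite zero set $S_i$, so it is strictly monotone on each side near each zero. Hence, for all small $\delta$, the set $U_i$ consists of one open interval around each point of $S_i$, lying within $\varepsilon/4$ of that point.

The graph of $h_i$ then consists of disjoint trapezoids whose sides have slopes $\pm i$. The function $t^2-h_1^2$ is affine along these sides and equals $t^2$ plus a constant on the other pieces. Its derivative is continuous at the feet of each trapezoid and jumps up by $2\varepsilon$ at both upper corners. So $t^2-h_1^2$ is convex.

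If $S_2\subset S_1$, then $\dist(t,U_1)\le\dist(t,U_2)+\varepsilon/4$. This gives $h=h_1$, so $m$ is convex. If some point lies in $S_2\setminus S_1$, then $h_1=0$ on the trapezoid of $h_2$ around it. On the sides of that trapezoid $m''=2-8<0$, so $m$ is not convex. Thus, for small $\varepsilon$ and then small $\delta$,
\begin{equation}\label{eq:m}
m\text{ is convex}\iff S_2\subset S_1 .
\end{equation}
The strict epigraph of $m$ has an existential definition, so convexity of $m$ is a $\forall\exists$ formula in $(\varepsilon,\delta)$. By Lemma \ref{lem:scales}, \eqref{eq:m} holds for $\varepsilon=2^{-2^N}$ and $\delta=2^{-2^{2N}}$, with $N$ polynomially bounded. Fix these values.

\medskip\noindent
[Realization as a range]: Let $T=\{(t,b)\mid b>0,\ b^2>\frac12-h(t)^2\}$. A pair $(t,b)$ is in $T$ exactly when there are $\gamma,\eta,e,e',u$ with
$$b>\gamma>0,\qquad\eta>0,\qquad\gamma^2+\eta^2>\tfrac12,\qquad0<e<\varepsilon,\qquad0<e'<\delta,$$
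such that either $\gamma^2>\frac12$ or, for some $i\in\{1,2\}$,
$$\eta+i\,|t-u_1|<e/i\quad\text{and}\quad|q(u)|<e'\ \text{ for all }q\in\Sigma_i .$$
We express $0<e<\varepsilon$ by a chain $0<e_0<\frac12$, $0<e_{j+1}<e_j^2$, whose last variable $e_N$ is $e$. We treat $e'$ in the same way. The variables $t,b$ occur only in affine inequalities, so Lemma \ref{lem:gap} gives a polynomial $G$ for $T$. Set
$$f=t,\qquad g=t^2+b^2+G(t,b,\zeta).$$
If $(t,b)\in T$, then $g\ge t^2+b^2>m(t)$. If $(t,b)\notin T$, then $g\ge t^2+1>m(t)$. Every value above $m(t)$ is attained with $(t,b)\in T$ and $G=0$. Therefore
$$\RR(f,g)=\{(t,\beta)\mid\beta>m(t)\}.$$
By \eqref{eq:m} and Proposition \ref{prop:finite}, this set is convex exactly when \eqref{eq:sentence} is true.
\end{proof}

\section{Implications}\label{sec:impl}

The geometric criterion of \cite[Theorem 3.1]{NCS} extends further than the algorithm built on it.

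\begin{corollary}\label{cor:criterion}
Let $f$ be quadratic with an indefinite Hessian, and let $\deg g=3$. Then $\RR(f,g)$ is non-convex if and only if a level set of one function separates a level set of the other. For such pairs, deciding whether a separation exists is $\forall\R$-complete.
\end{corollary}
\begin{proof}
Separation always implies non-convexity. Conversely, suppose the range is non-convex, and pick $(\alpha,\beta)\notin\RR(f,g)$. If $g-\beta$ takes both signs on $\{f=\alpha\}$, we have a separation. Otherwise we may assume $g<\beta$ there.

Choose directions $d_\pm$ with $g_3(d_\pm)>0$ on which the quadratic part of $f$ has sign $\pm$. Along the rays $\tau d_\pm$ we have $g\to+\infty$ and $f\to\pm\infty$. So for large $\beta'$ the set $\{g=\beta'\}$ meets both $\{f<\alpha\}$ and $\{f>\alpha\}$, while it misses $\{f=\alpha\}$. The last assertion follows from Theorems \ref{thm:hard3} and \ref{thm:cubic}.
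\end{proof}

\begin{example}
Indefiniteness cannot be dropped. The pair $f=x^2+y^2$, $g=x^3$ has the non-convex range $\{\alpha\ge0,\ |\beta|\le\alpha^{3/2}\}$. All its horizontal and vertical sections are intervals, so no separation occurs.
\end{example}

\begin{corollary}
Given a linear $f$ and a quartic $g$, deciding whether some level set of $f$ separates some level set of $g$ is $\exists\forall\R$-complete.
\end{corollary}
\begin{proof}
Membership follows from the definition of separation. For hardness, repeat the proof of Theorem \ref{thm:quartic} with $m=t+\frac12-h$. The function $h_1$ is $1$-Lipschitz, whereas the trapezoids of $h_2$ have a side of slope $2$. So $m$ is non-decreasing exactly when $S_2\subset S_1$.

In the definition of $T$ replace $h^2$ by $h$ and $\eta^2$ by $\eta$, and put $g=t+b^2+G$. The range is again the strict epigraph of $m$. Since $m(t)\to-\infty$ as $t\to-\infty$, some horizontal section of the range fails to be an interval exactly when $m$ is not non-decreasing. This is the required separation.
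\end{proof}

\section{Conclusion}

The polynomial-time convexity test of Nguyen, Chu and Sheu cannot be extended to pairs in which one function is cubic, unless $\mathrm P=\ER$ and hence $\mathrm P=\mathrm{NP}$. In degree three, convexity still has a short real certificate. For a quadratic and a cubic, the reason is that the difference quotient of the cubic across a level set of the quadratic, taken along a fixed line, is an affine function of the level. This property is lost in degree four. There the convexity of a single planar range is as hard as an arbitrary $\forall\exists$ sentence over the reals, and no higher degree makes it harder.

\end{document}
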